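# The Memory Cost of a High-Accuracy Incremental PCA Update as a Function of the Spectrum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Incremental principal component analysis (IPCA) on an $n\times n$ Gram matrix is known to be exact when all eigenvalues after the $k$th are equal. This paper determines how far that guarantee can be extended by any randomized algorithm that sees the samples only through inner products. Fix a spectrum, known to the algorithm, with $\lambda_k>\lambda_{k+1}$ and $k<n/2$. Let the target error $\varepsilon$ be polynomially small in $1/n$ and in the smallest relative gap between distinct eigenvalues. We prove that one update, at the worst split into old and new samples, requires $\Theta(n\kappa\log(1/\varepsilon))$ stored bits. Here $\kappa$ is the least number of eigenvalues left after deleting all copies of at most two trailing values, which must be adjacent or include the smallest eigenvalue. Thus two noise levels cost no more than one, whereas three levels of multiplicity $\Omega(n)$ force quadratic memory. When an adjacent pair or a single value is optimal, the same bound holds for samples arriving one at a time. Only memory is optimized, not running time.**

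***Index Terms*—Gram matrix, incremental principal component analysis (PCA), low-rank-plus-shift structure, memory lower bound, streaming algorithm.**

## I. Introduction

An incremental PCA method summarizes the samples it has seen and revises its principal components when more arrive. Zhao, Yuen, and Kwok [1] carry out this update on the Gram matrix

$$\Sigma=\begin{bmatrix}\Sigma_1&\Sigma_2\\ \Sigma_2^{\mathrm T}&\Sigma_3\end{bmatrix}, \tag{1}$$

where $\Sigma_1$ belongs to the old samples. Their method uses only inner products, so it extends to kernels. Building on Zha and Simon [2] (see also [3]), they show that truncating $\Sigma_1$ to rank $k$ causes no error if $\Sigma$ is *low-rank-plus-shift*, that is, if $\lambda_{k+1}=\cdots=\lambda_n$. We ask which other spectra permit an accurate update from a small summary, when the summary may be anything at all.

Earlier work on memory falls into two categories. The first concerns low-rank approximation with nearly optimal residual. Algorithms and matching or nearly matching lower bounds are known [4]–[6]. These guarantees are relative to the discarded part of the spectrum and do not give the eigenvectors to high accuracy.

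The second concerns the vectors themselves. Dagan, Kur, and Shamir [7] prove that an approximate null vector requires quadratic memory. Closest to our lower bound, Price and Xun [8] consider streams in $\mathbb R^d$ with eigenvalue ratio $R$. For large $d$, they show that squared sine error $c/R^2$ in the leading eigenvector requires $\Omega(d^2/R^3)$ bits. These results concern streams of raw vectors and hold at moderate accuracy. They do not prescribe the trailing eigenvalues, so they leave open which spectra are easy.

This paper gives matching bounds for each prescribed spectrum, for one inner-product update at high accuracy. To our knowledge, no such classification was known. Under the assumptions of Section II, it has three consequences.

1) If the trailing eigenvalues take two values, $O(nk)$ numbers suffice, even when samples arrive singly.
2) If three trailing values each have multiplicity $\Omega(n)$, storing all of $\Sigma_1$ is optimal up to a constant factor.
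3) The order of the multiplicities matters. Let $k=1$, and list four trailing values in increasing order. Multiplicities $(h,1,h,1)$ need $\Theta(n)$ numbers, while $(1,h,1,h)$ need $\Theta(n^2)$.

Section II fixes the model and reviews the tools. Section III presents two algorithms, and Section IV analyzes them. Section V proves the lower bound. Section VI gives examples and limitations, and Section VII concludes.

## II. Problem Setting and Brief Review

### A. Updating Model

Norms are Euclidean or spectral unless marked, and logarithms have base two. Fix $1\le k<n/2$ and a spectrum

$$1=\lambda_1\ge\cdots\ge\lambda_k>\lambda_{k+1}\ge\cdots\ge\lambda_n\ge0.$$

The *tail* is the multiset $\lambda_{k+1},\ldots,\lambda_n$. Let $\gamma$ be the smallest distance between distinct eigenvalues. Throughout, we assume

$$0<\varepsilon\le(\gamma/n)^{C_0}, \tag{2}$$

where $C_0$ is a sufficiently large absolute constant.

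A *one-update algorithm* reads the $m\times m$ block $\Sigma_1$ and stores $S$ bits. It then receives the *border* $(\Sigma_2,\Sigma_3)$. For every symmetric $\Sigma$ with the given spectrum, it must output, with probability at least $2/3$, a matrix within $\varepsilon$ of the best rank-$k$ approximation $\mathrm{best}_k(\Sigma)$. Computation is unrestricted, and a random seed independent of the input is available free of charge. Let $S_{\rm one}$ be the least $S$ that suffices for every split $m$.

A *sequential algorithm* receives $\Sigma_{j1},\ldots,\Sigma_{jj}$ at step $j$ and keeps $S$ bits between steps. It must meet the same requirement after step $n$. Let $S_{\rm seq}$ be its least possible memory. Clearly $S_{\rm one}\le S_{\rm seq}$.

We write $x\lesssim y$ if $x\le(n/\gamma)^Cy$ for an absolute constant $C$. Constants in $O$, $\Omega$, and $\Theta$ are absolute.

### B. The Shift Index

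A pair of tail values $a\le b$ is *adjacent* if no eigenvalue lies strictly between them. This includes the case $a=b$. A pair is *admissible* if it is adjacent or if $a=\lambda_n$. Define

$$\kappa=\min_{(a,b)\ \mathrm{admissible}}\#\{i:\lambda_i\notin\{a,b\}\}.$$

Let $\kappa^+$ be the same minimum over adjacent pairs. Then $k\le\kappa\le\kappa^+<n$.

### C. Matrix Tools

*Fact 1 (Candès and Plan [9]):* For all $m,\rho$, there is a linear map $\mathcal A$ from $m\times m$ matrices to $\mathbb R^{O(m\rho)}$ such that $\frac12\|X\|_{\rm F}\le\|\mathcal A X\|\le2\|X\|_{\rm F}$ whenever $\operatorname{rank}X\le\rho$.

*Fact 2:* If $X,X'\in\mathbb R^{n\times\ell}$ and $\ell\le n$, some orthogonal $O$ satisfies $\|X'-OX\|^2\le\|X'^{\mathrm T}X'-X^{\mathrm T}X\|$. This follows from polar decomposition and the inequality $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|$ for $A,B\succeq0$ [10, Ch. X].

*Fact 3 (Davis–Kahan [10, Ch. VII]):* Let $A,A'$ be symmetric and $g>0$. Let $P$ be a spectral projector of $A$ for eigenvalues at least $\theta+g$, and $Q$ one of $A'$ for eigenvalues at most $\theta$. Then $\|QP\|\le\|(A'-A)P\|/g$.

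*Fact 4 (see [11]):* Suppose $\theta_0<d_1<\theta_1<\cdots<d_s<\theta_s$. There is an *arrowhead matrix*

$$\begin{bmatrix}\operatorname{diag}(d_1,\ldots,d_s)&z\\z^{\mathrm T}&*\end{bmatrix},\qquad z_i=\left(\frac{\prod_l|d_i-\theta_l|}{\prod_{l\ne i}|d_i-d_l|}\right)^{1/2},$$

with eigenvalues $\theta_0,\ldots,\theta_s$. Its leading eigenvector is proportional to $(z_1/(\theta_s-d_1),\ldots,z_s/(\theta_s-d_s),1)$. We call the $d_i$ its *poles*, the $z_i$ its *weights*, and the last coordinate its *hub*.

## III. Proposed IPCA Algorithms

Fix an admissible pair $(a,b)$, and put

$$f(x)=(x-a)(x-b),\qquad W=f(\Sigma),\qquad K=\operatorname{rank}W.$$

The range of $W$ contains the leading eigenvectors. Let $G\in\mathbb R^{n\times K}$ have independent standard Gaussian entries and rows $g_i^{\mathrm T}$.

The usual randomized range finder [12] would form $WG$, but computing $\Sigma(\Sigma G)$ in the usual way reads $\Sigma$ twice. Our first algorithm uses the observation that $\operatorname{tril}(\Sigma^2)G$ can be accumulated in one reading. Here $\operatorname{tril}$ keeps the lower triangle, including the diagonal. For an adjacent pair we have $W\succeq0$, and this triangular half turns out to be enough.

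Write $A_{[j]}$ for the leading $j\times j$ block of a square matrix $A$, and $G_{[j]}$ for the first $j$ rows of $G$. Set $\delta=\varepsilon^8$.

*Algorithm 1—Sequential Updating for an Adjacent Pair:* Maintain the diagonals of $\Sigma_{[j]}$ and $(\Sigma_{[j]})^2$, together with

$$Y_0=\Sigma_{[j]}G_{[j]},\quad Y_1=\operatorname{tril}(\Sigma_{[j]})G_{[j]},\quad Y_2=\operatorname{tril}\big((\Sigma_{[j]})^2\big)G_{[j]}.$$

When sample $j$ arrives, do the following.

1) Form the prefix sums $h_i=\sum_{l\le i}\Sigma_{jl}g_l^{\mathrm T}$ for $i\le j$.
2) For $i<j$, add $\Sigma_{ij}g_j^{\mathrm T}$ to row $i$ of $Y_0$, and add $\Sigma_{ij}h_i$ to row $i$ of $Y_2$.
3) Append $h_j$ to $Y_0$ and $Y_1$. Then append $(\Sigma_{j1},\ldots,\Sigma_{jj})Y_0$ to $Y_2$.
4) Update the diagonals. The second consists of the squared row norms of $\Sigma_{[j]}$.

After step $n$, choose any $\Sigma'$ with $0\preceq\Sigma'\preceq I$ and $f(\Sigma')\succeq0$ whose exact summary is entrywise within $\delta$ of the stored one. Output $\mathrm{best}_k(\Sigma')$.

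When $a=\lambda_n$, the matrix $W$ may be indefinite. The second algorithm uses the positivity of $\Sigma-aI$ instead.

*Algorithm 2—One Update for $a=\lambda_n$:* Take $\mathcal A$ from Fact 1 with $\rho=4K$.

1) Store $\mathcal A f(\Sigma_1)$, $\mathcal A(\Sigma_1f(\Sigma_1))$, and $\Sigma_1G_{[m]}$.
2) On receiving the border, choose any $\Sigma'$ with that border such that $aI\preceq\Sigma'\preceq I$, $\operatorname{rank}f(\Sigma')\le K$, and its exact summary is entrywise within $\delta$ of the stored one.
3) Output $\mathrm{best}_k(\Sigma')$.

Both algorithms abort if $\|G\|_{\rm F}>10n$. They round finely enough that the final summary has entrywise error at most $\delta$. Thus $\Sigma'=\Sigma$ is always a feasible choice.

## IV. Analysis of the Proposed Algorithms

### A. Reduction to Recovering $W$

With probability at least $2/3$, we have $\|G\|_{\rm F}\le10n$ and

$$\|x\|\le10n^3\|G_{[i]}^{\mathrm T}x\|\quad\text{for all } i\le n,\ x\in\operatorname{range}(W_{[i]}). \tag{3}$$

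The first condition fails with probability at most $0.01$, by Markov's inequality. For the second, restrict $G_{[i]}^{\mathrm T}$ to an orthonormal basis of this range. The result is a Gaussian matrix with $K$ rows and at most $K$ columns. Each column is within $1/(10n^2)$ of the span of the others with probability at most $1/(10n^2)$. The smallest singular value is at least the least such distance divided by $\sqrt K$. A union bound shows that (3) fails with probability at most $0.1$.

We assume both conditions for the rest of this section.

*Lemma 1:* Let $0\preceq\Sigma'\preceq I$, $W'=f(\Sigma')$, and $E=\Sigma'-\Sigma$. If $\|W'-W\|\lesssim\eta$ and $\|EG\|\lesssim\eta$, then

$$\|\mathrm{best}_k(\Sigma')-\mathrm{best}_k(\Sigma)\|\lesssim\eta.$$

*Proof:* Since $W$ commutes with $\Sigma$ and $W'$ with $\Sigma'$,

$$EW-WE=\Sigma'(W-W')-(W-W')\Sigma'.$$

Hence $\|G^{\mathrm T}WE\|\lesssim\eta$. The columns of $WE$ lie in the range of $W$, so (3) gives $\|EW\|=\|WE\|\lesssim\eta$. It follows that $\|EW'\|\lesssim\eta$ too.

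Let $P$ and $P'$ be the spectral projectors of $\Sigma$ and $\Sigma'$ for eigenvalues above $\theta=(\lambda_k+\lambda_{k+1})/2$. Because $f\ge\gamma^2/4$ above $\theta$, both $\|EP\|$ and $\|EP'\|$ are $\lesssim\eta$. Every eigenvalue of $\Sigma$ is at least $\gamma/2$ from $\theta$. Two applications of Fact 3 give

$$\|P-P'\|\le\|(I-P')P\|+\|(I-P)P'\|\lesssim\eta.$$

If $\|P-P'\|\ge1$, then $1\lesssim\eta$ and the claim is trivial. Otherwise $P'$ has rank $k$, and the error is $\|\Sigma'P'-\Sigma P\|\le\|P'-P\|+\|EP\|\lesssim\eta$. ■

### B. Error of Algorithm 1

*Lemma 2:* In Algorithm 1, $\|W'-W\|\lesssim\delta^{1/2}$, where $W'=f(\Sigma')$.

*Proof:* Both matrices are positive semidefinite, so write $W_{il}=u_i^{\mathrm T}u_l$ and $W'_{il}=u_i'^{\mathrm T}u'_l$ with vectors in $\mathbb R^n$. Put $U_i=[u_1,\ldots,u_i]$, $V_i=U_iG_{[i]}$, and $V_0=0$. Define the primed versions in the same way.

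The summary determines $\|u_i\|^2=W_{ii}$. It also determines $u_i^{\mathrm T}V_i$, which is row $i$ of $\operatorname{tril}(W)G$. From $V_i=V_{i-1}+u_ig_i^{\mathrm T}$ we get

$$u_i^{\mathrm T}V_{i-1}=u_i^{\mathrm T}V_i-\|u_i\|^2g_i^{\mathrm T},$$

$$V_i^{\mathrm T}V_i=\sum_{l\le i}\left(g_lu_l^{\mathrm T}V_{l-1}+V_{l-1}^{\mathrm T}u_lg_l^{\mathrm T}+\|u_l\|^2g_lg_l^{\mathrm T}\right).$$

The Gram matrices of $[V_{i-1},u_i]$ and $[V'_{i-1},u'_i]$ therefore differ by $\lesssim\delta$. By Fact 2, there are orthogonal matrices $O_i$ with

$$\|[V'_{i-1},u'_i]-O_i[V_{i-1},u_i]\|\lesssim\delta^{1/2}. \tag{4}$$

Using (4) at $i$ and $i+1$ shows that $V'_i$ is close to both $O_iV_i$ and $O_{i+1}V_i$. Thus

$$\|(O_{i+1}-O_i)U_iG_{[i]}\|\lesssim\delta^{1/2}.$$

The rows of $(O_{i+1}-O_i)U_i$ lie in the row space of $U_i$, which is the range of $W_{[i]}$. By (3), $\|(O_{i+1}-O_i)U_i\|\lesssim\delta^{1/2}$. Consequently,

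$$\|u'_l-O_nu_l\|\le\|u'_l-O_lu_l\|+\sum_{i=l}^{n-1}\|(O_{i+1}-O_i)u_l\|\lesssim\delta^{1/2}$$

for every $l$. Taking inner products completes the proof. ■

### C. Error of Algorithm 2

*Lemma 3:* In Algorithm 2, $\|W'-W\|\lesssim\delta^{1/4}$, where $W'=f(\Sigma')$.

*Proof:* Put $\Delta=\Sigma'_1-\Sigma_1$, $F=f(\Sigma_1)$, and $F'=f(\Sigma'_1)$. Block multiplication gives $W_{[m]}=F+\Sigma_2\Sigma_2^{\mathrm T}$ and

$$W'-W=\begin{bmatrix}F'-F&\Delta\Sigma_2\\ \Sigma_2^{\mathrm T}\Delta&0\end{bmatrix}. \tag{5}$$

So $F'-F$ and $\Delta\Sigma_2$ have rank at most $2K$. Hence

$$\Sigma'_1F'-\Sigma_1F=\Sigma'_1W'_{[m]}-\Sigma_1W_{[m]}-\Delta\Sigma_2\Sigma_2^{\mathrm T}$$

has rank at most $4K$. Fact 1 now gives $\|F'-F\|\lesssim\delta$ and $\|\Sigma'_1F'-\Sigma_1F\|\lesssim\delta$. It follows that $\|\Delta F\|\lesssim\delta$ and $\|\Delta F'\|\lesssim\delta$.

Since $0\preceq\Sigma-aI\preceq I$, we have $(\Sigma-aI)^2\preceq\Sigma-aI$. The leading block of this inequality yields $\Sigma_2\Sigma_2^{\mathrm T}\preceq\Sigma_1-aI$. Therefore

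$$\|\Delta(\Sigma_1-bI)\Sigma_2\|^2\le\|\Delta F(\Sigma_1-bI)\Delta\|\lesssim\delta.$$

The same bound holds with $\Sigma'_1$ in place of $\Sigma_1$. Subtracting the two matrices gives $\|\Delta^2\Sigma_2\|\lesssim\delta^{1/2}$. Hence

$$\|\Delta\Sigma_2\|^2=\|\Sigma_2^{\mathrm T}\Delta^2\Sigma_2\|\lesssim\delta^{1/2},$$

and (5) finishes the proof. ■

### D. Memory Complexity

*Theorem 1:* Under the assumptions of Section II-A,

$$S_{\rm one}=O(n\kappa\log(1/\varepsilon)),\qquad S_{\rm seq}=O(n\kappa^+\log(1/\varepsilon)).$$

*Proof:* In both algorithms, $\|(\Sigma'-\Sigma)G\|\lesssim\delta$. By Lemmas 1–3, the output error is $\lesssim\delta^{1/4}=\varepsilon^2$. This is at most $\varepsilon$ by (2).

Each algorithm stores $O(nK)$ numbers of magnitude $n^{O(1)}$. Algorithm 2 rounds once. In Algorithm 1, every stored entry is a running sum, and the only dependence between stored entries is that new rows of $Y_2$ use $Y_0$. Rounding errors therefore grow by a factor $n^{O(1)}$. So $O(\log(n/\delta))=O(\log(1/\varepsilon))$ bits per number suffice.

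Finally, choose the pair attaining $\kappa$ or $\kappa^+$. Algorithm 1 also serves as a one-update algorithm. ■

## V. Lower Bound for Arbitrary Algorithms

The hard instances hide $r$ pairs of vectors in $\Sigma_1$. The border reveals at most one combination of each pair, and the leading eigenvector reveals the rest of one pair.

### A. An Information Inequality

The next lemma uses the conditional direct-sum method of Bar-Yossef *et al.* [13].

*Lemma 4:* Let $p_i^+,p_i^-$, for $i\le r$, be uniform in $\{1,\ldots,q\}^d$. Let the $s_i$ be uniform signs and $j$ a uniform index, with all these variables independent. Suppose that:

- $M$ is a function of the vectors $p_i^\pm$ and takes at most $2^B$ values;
- $w_j$ is a function of $(p_j^+,p_j^-)$ and takes at most $q^{1.1d}$ values;
- $(p_j^+,p_j^-)$ can be recovered with probability at least $2/3$ from $j$, $M$, $w_j$, and $Z_j=(s_i,p_i^{s_i})_{i\ne j}$.

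If $D=d\log q\ge30$, then $B\ge rD/10$.

*Proof:* Put $Z=(s_i,p_i^{s_i})_{i\le r}$. For fixed $j$, the chain rule and the independence of $p_j^+$ and $p_j^-$ give

$$\begin{aligned}I(M;p_j^+,p_j^-\mid Z_j)&\le I(M;p_j^+\mid p_j^-,Z_j)+I(M;p_j^-\mid p_j^+,Z_j)\\&=2I(M;p_j^{-s_j}\mid Z).\end{aligned}$$

Given $Z$, the vectors $p_j^{-s_j}$ are independent. The right sides therefore sum to at most $2B$.

By Fano's inequality, and since $w_j$ carries at most $1.1D$ bits, the left side has average at least

$$2D-(1+2D/3)-1.1D\ge D/5.$$

Hence $2B/r\ge D/5$. ■

### B. Two Obstructions

*Lemma 5:* Let $t=n-k$, and let $r$ be an integer with $1\le r\le t/200$. Then $S_{\rm one}=\Omega(nr\log(1/\varepsilon))$ in each of the following cases.

1) Three disjoint intervals each contain at least $r$ tail eigenvalues.
2) Two tail values $\mu<\nu$ each have multiplicity at least $r$, some eigenvalue lies below $\mu$, and some eigenvalue lies in $(\mu,\nu)$.

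*Proof:* We first construct small blocks with the required eigenvalues, and then hide their bases.

*Blocks in case 1.* Choose $\mu<\nu$ at midpoints of spectral gaps so that they separate the three groups. Form $r$ disjoint triples, each with one eigenvalue from each group. For triple $i$, Fact 4 gives a $3\times3$ *ordinary block* with poles $\mu,\nu$ and weights $\alpha_i,\beta_i$.

Adding the eigenvalue $1$ and a pole $\omega\in(\lambda_{k+1},1)$ gives a $4\times4$ *special block* for the same triple. By Fact 4, its first two weights are $\alpha_i^*=\rho_\mu\alpha_i$ and $\beta_i^*=\rho_\nu\beta_i$, where

$$\rho_x=\sqrt{(1-x)/(\omega-x)}>1.$$

The Appendix shows that $\omega$ can be chosen so that

$$L=\frac{\rho_\nu+\rho_\mu}{\rho_\nu-\rho_\mu}\ \text{is a positive integer},\qquad L\le\frac{13}{\gamma^2},\qquad 1-\omega\ge\frac{\gamma^3}{4}. \tag{6}$$

Set $d=t-3r$.

*Blocks in case 2.* The special block has poles $\mu,\nu$. Its eigenvalues are $1$, one eigenvalue below $\mu$, and one in $(\mu,\nu)$. For every $i$, denote its weights by $\alpha_i=\alpha_i^*$ and $\beta_i=\beta_i^*$. An ordinary block is $\operatorname{diag}(\mu,\nu)$, with no hub. Set $d=t-2r$.

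In either case, one special block and $r-1$ ordinary blocks use $\lambda_1$ and all but $d$ tail eigenvalues. The unused eigenvalues do not depend on which block is special. Also $\nu-\mu\ge\gamma$, and Fact 4 gives $\gamma^2/3\le\alpha_i,\beta_i\le1$.

*The old samples.* Put $q=\lfloor\varepsilon^{-1/2}\rfloor$ and $\sigma=\gamma^2/(3nq)$. Draw the variables of Lemma 4. Let $T\in\mathbb R^{d\times2r}$ have columns

$$\frac{\sigma(p_i^++p_i^-)}{2\alpha_i},\qquad\frac{\sigma(p_i^+-p_i^-)}{2\beta_i}\qquad(i\le r).$$

Then $\|T\|\le1$, so the matrix

$$\begin{bmatrix}T\\(I-T^{\mathrm T}T)^{1/2}\end{bmatrix}$$

has orthonormal columns. Call them $\phi_i,\psi_i$. The first $d$ coordinates of $\alpha_i\phi_i\pm\beta_i\psi_i$ are $\sigma p_i^\pm$.

Let $\Sigma_1$, of order $m=d+2r$, have eigenvalue $\mu$ on every $\phi_i$ and $\nu$ on every $\psi_i$. Place the $d$ unused tail eigenvalues on the orthogonal complement by any fixed rule. This matrix does not depend on $j$ or on the signs.

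*The new samples.* Add a hub whose column in $\Sigma_2$ is

$$y=\alpha_j^*\phi_j+\beta_j^*\psi_j.$$

In case 1, add the coordinate with pole $\omega$, coupled only to this hub. Also in case 1, add for each $i\ne j$ a hub with column $\alpha_i\phi_i+s_i\beta_i\psi_i$. Take the entries of $\Sigma_3$ from the corresponding blocks. Finally, add $k-1$ uncoupled coordinates carrying $\lambda_2,\ldots,\lambda_k$.

The resulting $\Sigma$ is orthogonally similar to the direct sum of the blocks and the remaining eigenvalues. It therefore has exactly the prescribed spectrum. In particular, it is a Gram matrix.

*Simulating the update.* Take an algorithm with $S$ bits, and fix a seed for which it succeeds with probability at least $2/3$ on this distribution. Let $M$ consist of its stored state and all inner products among the integer vectors $p_i^\pm$. There are $r(2r+1)$ such products, each at most $dq^2\le q^3$. So we may take

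$$B=S+9r^2\log q.$$

These products determine $T^{\mathrm T}T$, and hence the last $2r$ coordinates of all $\phi_i$ and $\psi_i$.

In case 1, put $w_j=Lp_j^+-p_j^-$. The first $d$ coordinates of $y$ are then $\sigma(\rho_\nu-\rho_\mu)w_j/2$. Because $L$ is an integer, $w_j$ takes at most $((L+1)q)^d\le q^{1.1d}$ values. In case 2, put $w_j=p_j^+$, so that these coordinates are $\sigma w_j$.

In both cases, $(j,M,w_j,Z_j)$ determines the border, and therefore the output of the algorithm.

*Decoding.* By Fact 4, the column of $\mathrm{best}_k(\Sigma)$ at the special hub, restricted to the old coordinates, is

$$\zeta^2\left(\frac{\alpha_j^*\phi_j}{1-\mu}+\frac{\beta_j^*\psi_j}{1-\nu}\right). \tag{7}$$

Here $\zeta$ is the hub entry of the unit leading eigenvector of the special block. It is known from $j$. All weights are at most $1$ and all poles are at least $\gamma^3/4$ below $1$, so $\zeta^{-2}\lesssim1$.

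The coefficients $1/(1-\mu)$ and $1/(1-\nu)$ differ by at least $\gamma$. Thus $y$ and an $\varepsilon$-approximation of (7) determine $\phi_j$ and $\psi_j$ with error $\lesssim\varepsilon$. They determine $p_j^\pm$ with error $\lesssim\varepsilon q\le\varepsilon^{1/2}$. By (2), rounding recovers both vectors exactly.

Lemma 4 now gives

$$S\ge(rd/10-9r^2)\log q\ge(rd/20)\log q,$$

because $d\ge197r$. Since $d=\Omega(n)$ and $\log q=\Omega(\log(1/\varepsilon))$, the lemma follows. ■

Supplying part of a hidden vector and reading the rest from the leading eigenvector is an idea used in [5] and [8]. The arrowhead blocks make it work with an exactly prescribed spectrum.

### C. The Classification

*Theorem 2:* Under the assumptions of Section II-A,

$$S_{\rm one}=\Theta(n\kappa\log(1/\varepsilon)).$$

*Proof:* Theorem 1 gives the upper bound. For the lower bound, write $N=n\log(1/\varepsilon)$.

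First we show $S_{\rm one}=\Omega(kN)$. Take $m=n-1$, and let the new sample be uncoupled and carry $\lambda_n$. With $q$ as above and $X\in\{1,\ldots,q\}^{(n-1-k)\times k}$, choose $\Sigma_1$ with eigenvalues $\lambda_1,\ldots,\lambda_{n-1}$ and leading $k$-dimensional eigenspace

$$\operatorname{range}\begin{bmatrix}I\\X/q\end{bmatrix}.$$

Let $X'\ne X$. The matrix $[-X'/q,\ I]$ has norm at most $n$ and annihilates the rank-$k$ part of $\Sigma_1$ belonging to $X'$. Its product with the rank-$k$ part belonging to $X$ has norm at least $\gamma/(nq)$. The two correct outputs are therefore at least $\gamma/(n^2q)>2\varepsilon$ apart.

For some seed, the algorithm succeeds on two thirds of these inputs, which all have the same border. Hence $2^{S_{\rm one}}\ge\frac23q^{k(n-1-k)}$. As $n-1-k\ge n/3$, we get $S_{\rm one}=\Omega(kN)$. This settles the case $t=n-k<200$, since then $\kappa\le k+200$.

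Now let $t\ge200$. Capping an integer $r\le t$ at $\lfloor t/200\rfloor$ loses a factor of at most $400$. So the conclusion of Lemma 5 holds without its upper restriction on $r$.

Let $m_1\ge m_2$ be the two largest multiplicities in the tail, with $m_2=0$ if the tail has one value. Put $R=t-m_1-m_2$. We claim that $S_{\rm one}=\Omega(RN)$.

Suppose $R>0$ and let $r=\lceil R/3\rceil$. Scan the distinct tail values in increasing order, closing a group as soon as it contains at least $r$ eigenvalues. If fewer than three groups close, deleting the at most two closing values leaves at most $3(r-1)<R$ tail eigenvalues. This contradicts the definition of $R$. So case 1 of Lemma 5 applies, and the claim follows.

If $m_2=0$, or if the two most frequent values form an admissible pair, then $\kappa\le k+R$ and we are done. Otherwise, case 2 of Lemma 5 gives $S_{\rm one}=\Omega(m_2N)$. Deleting only the most frequent value shows that $\kappa\le k+R+m_2$, and the three bounds together finish the proof. ■

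*Corollary:* Under the same assumptions, $S_{\rm seq}=\Theta(n\kappa\log(1/\varepsilon))$ if an adjacent pair attains $\kappa$, or if $\lambda_n$ has multiplicity $O(\kappa)$.

*Proof:* In the first case $\kappa^+=\kappa$. Otherwise an optimal pair has the form $(\lambda_n,b)$. Replacing it by $(b,b)$ shows that $\kappa^+-\kappa$ is at most the multiplicity of $\lambda_n$. Apply Theorems 1 and 2. ■

## VI. Examples and Remarks

### A. Examples

Table I takes $k=1$. Multiplicities are listed from the smallest tail value to the largest, and memory is measured in units of $\log(1/\varepsilon)$ bits.

**TABLE I. Memory for several tails**

| Tail multiplicities | $\kappa$ | One update | Sequential |
|---|---|---|---|
| $(h)$ | $1$ | $\Theta(n)$ | $\Theta(n)$ |
| $(h,h)$ | $1$ | $\Theta(n)$ | $\Theta(n)$ |
| $(h,h,h)$ | $h+1$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| $(1,h,h,1)$ | $3$ | $\Theta(n)$ | $\Theta(n)$ |
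| $(1,h,1,h)$ | $h+2$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| $(h,1,h,1)$ | $3$ | $\Theta(n)$ | not determined |

The first row is the low-rank-plus-shift case. The second is already beyond rank-$k$ truncation. For example, take old samples $e_2$ and $0.9e_1$, and the new sample $0.9e_1$. Before normalization, the Gram matrix has eigenvalues $1.62,1,0$ and leading eigenvector $(0,1,1)/\sqrt2$. With $k=1$, the noncentered update of [1] returns $(1,0,0)$, which is orthogonal to it.

### B. Remarks

In exact arithmetic, one may set $\delta=0$ and omit the abort. Section IV then needs only the injectivity in (3), which holds almost surely. Both algorithms thus return $\mathrm{best}_k(\Sigma)$ exactly, with probability one, from $O(nK)$ real numbers. They need $a$, $b$, and $K$, but no other eigenvalues.

The algorithms apply unchanged to kernel matrices. The lower bound concerns methods that must handle every Gram matrix with the given spectrum. It does not cover methods that read sample coordinates or exploit one particular kernel.

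Algorithm 1 uses $O(jK)$ arithmetic operations at step $j$. We make no efficiency claim for the final choice of $\Sigma'$ in either algorithm.

## VII. Conclusion

For one high-accuracy update from inner products, with $k<n/2$ and $\lambda_k>\lambda_{k+1}$, the shift index $\kappa$ determines the memory up to an absolute constant. A summary of the size of a rank-$k$ eigendecomposition suffices exactly when $\kappa=O(k)$. The low-rank-plus-shift hypothesis can therefore be relaxed to an admissible pair of shifts with $O(k)$ exceptional eigenvalues, and no further by any condition on the spectrum alone.

For sequential updating, one family remains open. It consists of the spectra with $\kappa^+\gg\kappa$, such as the last row of Table I.

## Appendix

We verify (6). For $1-\gamma/2\le\omega<1$, we have $\omega-\nu\ge\gamma$. Hence $1<\rho_\mu^2<\rho_\nu^2\le3/2$, and

$$\rho_\nu^2-\rho_\mu^2=(1-\omega)\left(\frac1{\omega-\nu}-\frac1{\omega-\mu}\right)$$

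lies between $(1-\omega)\gamma$ and $(1-\omega)/\gamma$. Since $L=(\rho_\nu+\rho_\mu)^2/(\rho_\nu^2-\rho_\mu^2)$,

$$\frac{4\gamma}{1-\omega}\le L\le\frac{6}{\gamma(1-\omega)}.$$

The function $L$ is continuous in $\omega$. It is at most $12/\gamma^2$ at $\omega=1-\gamma/2$ and tends to infinity as $\omega\to1$. It therefore takes an integer value of at most $13/\gamma^2$. At that point, $1-\omega\ge4\gamma/L\ge\gamma^3/4$.
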